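\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{The desire to differ can raise herding\\ by every player after the second}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heinsalu (2019) showed that a cost of imitating predecessors can increase herding among the first six players. This paper extends the comparison to the whole infinite sequence. The two states are equally likely, signals are symmetric and bounded, and the congestion cost is proportional to the share of predecessors imitated. For every cost parameter in $(0,1)$ there is a signal, with a continuum of realisations, under which congestion makes every player after the second strictly more likely to herd and to copy the previous action. Under the same signal, the error probability of every player after the third rises from order $\eps^3$ to at least order $\eps^2$, with $\eps$ arbitrarily small. The exponent is the worst possible: if the limiting error without congestion is $W$, then with congestion it is at most $(3W)^{2/3}$.
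\end{abstract}

This paper asks how long, and how strongly, a dislike of crowds can promote imitation among people who learn from each other's choices. A customer who joins the longer queue pays for doing so, which makes the choice persuasive to those who arrive later. The added persuasion may outweigh the added cost of following.

The game is that of \citet{banerjee1992} and \citet{bhw1992}, with the proportional congestion cost of \citet{eyster2014}. The mechanism just described is due to \citet{heinsalu2019}, the closest earlier work. In a model with four signal realisations, his Proposition~2 gives conditions under which congestion enlarges the set of histories after which the first four players herd. His Lemmas~3 and~4 treat players five and six. He notes that the ranking may reverse later, and leaves the limiting probabilities of learning unranked.

Three results are proved here, for a uniform prior, symmetric bounded signals and any congestion parameter $k\in(0,1)$. First, the history-by-history comparison can hold for all players. For some signal, nobody ever herds without congestion, whereas with congestion everyone after the second player herds with probability close to one (Proposition~\ref{prop:never}). Second, for another signal, congestion strictly raises the probability of herding and the probability of copying for every player after the second. It also multiplies the error probability of every player after the third by an arbitrarily large factor (Proposition~\ref{prop:main}). Both signals have a continuum of strong realisations, so they lie outside the four-signal family. Third, for every signal in the model, the long-run harm is bounded by a power law with exponent $2/3$, and this exponent is optimal for each $k$ (Proposition~\ref{prop:bound}).

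\citet{eyster2014} determine when congestion yields complete or bounded learning, and show that cascades can be temporary. \citet{ivanik2026} characterise complete learning when information is also costly. In the present paper learning is incomplete with or without congestion, and the issue is the size of the error.

\citet{smith2000} showed that beliefs may approach a cascade without reaching it, and \citet{herrera} give hazard ratio conditions for this. \citet{hann2018} link the tail of the signal distribution to the speed of beliefs along a run of equal actions. Both ideas are used below. \citet{gradwohl2026} study an expressive payoff attached to one action. They find that a small increase in it can have a counterintuitive effect on errors, and control this by bounding how far beliefs overshoot a cascade boundary. Overshooting also drives the results on errors here.

Section~\ref{sec:model} describes the game. Section~\ref{sec:results} proves the results, and Section~\ref{sec:discussion} comments on their scope. One estimate is deferred to the appendix.

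\section{Model}\label{sec:model}

The states $\theta\in\{L,R\}$ are equally likely, and $P_\theta$ denotes probability conditional on $\theta$. Player $i=1,2,\ldots$ sees the history $a^{i-1}=(a_1,\ldots,a_{i-1})$ and a private signal $s_i$, and then takes an action $a_i\in\{L,R\}$. The payoff is
\[
\mathbf 1\{a_i=\theta\}-\frac{k}{i-1}\sum_{t<i}\mathbf 1\{a_t=a_i\},\qquad k\in[0,1),
\]
with no congestion term for player 1.

Signals are i.i.d.\ given $\theta$, and each is identified with its log likelihood ratio in favour of $R$. Throughout, a \emph{signal} is nonzero, bounded and symmetric: the law of $s_i$ under $P_L$ is that of $-s_i$ under $P_R$. It is described by the restriction $\nu$ of its $P_R$-law to $(0,\infty)$, because $P_R(-s_i\in dy)=e^{-y}\nu(dy)$ for $y>0$. Any $\nu$ with bounded support and $\int(1+e^{-y})\,\nu(dy)=1$ defines a signal. Let $M$ be the largest point of the support. In \citet{heinsalu2019}, $\nu$ consists of two atoms.

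Let $l_i=\ln[P_R(a^{i-1})/P_L(a^{i-1})]$ be the public log likelihood ratio, and $f_i$ the share of $R$ in $a^{i-1}$, with $f_1=\frac12$. Put
\[
c_k(f):=\ln\frac{1-k+2fk}{1+k-2fk},\qquad c:=c_k(1),\qquad x_i:=l_i-c_k(f_i).
\]
The cutoff $c_k(f)=-c_k(1-f)$ lies in $[-c,c]$. Comparing expected payoffs shows that player $i$ takes $R$ if $x_i+s_i>0$ and $L$ if $x_i+s_i<0$. An indifferent player is assumed to follow the sign of $s_i$. This determines equilibrium play. Only histories of positive probability are considered.

Player $i$ \emph{herds} after a history if $a_i=a_{i-1}$ with conditional probability one, and \emph{switches} if $a_i\ne a_{i-1}$. An action is \emph{informative} if both of its values have positive conditional probability. Write $H_i(k)$ for the probability that player $i$ herds, $D_i(k)$ for the probability of a switch, and $W_i(k)$ for the probability that $a_i\neq\theta$.

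Call $R$ the \emph{favoured} action and state if $x_i\ge0$, and call $L$ favoured otherwise. For $y\ge0$ define
\[
u(y):=P_R(s_i\ge y),\quad v(y):=P_L(s_i\ge y),\quad
g(y):=\ln\frac{1-v(y)}{1-u(y)},\quad j(y):=\ln\frac{u(y)}{v(y)},
\]
the last only when $u(y)>0$. At $|x_i|=y$, the unfavoured action has probability $v(y)$ in the favoured state and $u(y)$ in the other state. Each action moves $l_i$ towards the state of the same name, by $g(y)$ if the action is favoured and by $j(y)$ if not.

Let $\lambda:=g(0)=j(0)>0$. The numbers $e^{-g(y)}$ and $e^{-j(y)}$ are the $P_R$-averages of $e^{-s_i}$ over $\{s_i>-y\}$ and $\{s_i\ge y\}$. Hence $g$ is nonincreasing, and
\begin{equation}\label{eq:jumps}
\max\{\lambda,y\}\le j(y)\le M,\qquad u(y)-v(y)\le g(y)\le\frac{u(y)}{1-u(y)},
\end{equation}
where the bounds on $g$ follow from $g=\int_v^u dt/(1-t)$. In particular, $g(y)>0$ for $y<M$. Every signal that induces $R$ satisfies $l_i+s_i\ge-c$, so averaging also gives
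\begin{equation}\label{eq:last}
P_L(h)\le e^{c}P_R(h)\quad\text{for every history $h$ ending in $R$,}
\end{equation}
and symmetrically for $L$. If $|l_i|>M+c$, then player $i$ and all later players herd. Such a herd is called \emph{permanent}.

\section{Beliefs and best responses}\label{sec:results}

The first lemma locates limit beliefs. It is a version of the arguments of \citet{smith2000} and \citet{eyster2014}, proved here for completeness.

\begin{lemma}\label{lem:limit}
Almost surely, $l_i$ converges to a limit with $|l_\infty|\ge M+c$, and eventually every action matches the state that $l_\infty$ makes more likely. Therefore
\[
W_\infty(k):=\lim_i W_i(k)=\E\frac{1}{1+e^{|l_\infty|}}\le\frac1{1+e^{M+c}}.
\]
\end{lemma}

\begin{proof}
The ratio $l_i$ moves only when $|l_i|\le M+c$, and then by at most $M$, so it is bounded. The public belief is a martingale, so $l_i$ converges. An unfavoured action moves $l_i$ by at least $\lambda$. Thus eventually all actions are favoured and $g(|x_i|)\to0$, which gives $\liminf|x_i|\ge M$. Since $x_{i+1}-x_i\to0$, the sign of $x_i$ is eventually constant. If it is positive, then $f_i\to1$ and $l_\infty-c\ge M$. The negative case is symmetric. Given all actions, the limit action is wrong with probability $1/(1+e^{|l_\infty|})$.
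\end{proof}

\citet{heinsalu2019} says that herding increases if congestion makes actions uninformative after some histories and never has the opposite effect. The next result obtains this for all players at once.

\begin{prop}\label{prop:never}
For every $k\in(0,1)$ and $\eta>0$ there is a signal with the following properties.
\\(a) Without congestion, every player's action is informative after every history.
\\(b) With congestion $k$, all players $i\ge3$ herd after $a_1=a_2$, and $\Pr(a_1=a_2)>1-\eta$.
\end{prop}

\begin{proof}
Let $c=c_k(1)>0$. Because $e^c+e^{-c}-1<e^c$, there are $\alpha,\beta,\delta$ with
\begin{equation}\label{eq:abd}
0<\delta<\alpha<c<\beta-\delta,\qquad e^{\beta+\delta}+e^{-\beta-\delta}-1<e^\alpha .
\end{equation}
For large $T$, set $w=T-\alpha$, $b=T+\beta$, $M=2T-\beta+\delta$ and $\gamma=(M-b)/\delta\ge1$. Let $Y$ take values in $[b,M]$, with $\Pr(Y\ge y)=[(M-y)/(M-b)]^\gamma$. Then
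\begin{equation}\label{eq:residual}
\E[Y-y\mid Y\ge y]=\frac{M-y}{\gamma+1}<\delta\qquad(b\le y<M).
\end{equation}
Put $J=-\ln\E e^{-Y}$ and $d=J-T$. By Jensen's inequality, $\beta<d<\beta+\delta$. Let $m=(1-e^{-d})/(e^\alpha-e^{-d})\in(0,1)$, which is bounded away from zero as $T\to\infty$.

Take $\nu$ to be $(1+e^{-T})^{-1}$ times the mixture that puts probability $m$ on $w$ and $1-m$ on the law of $Y$. Since $me^{-w}+(1-m)e^{-J}=e^{-T}$, this defines a signal with $\lambda=T$.

On $[0,w]$, both $g$ and $j$ equal $T$. On $(w,b]$, $j=J$ and $g$ is a constant $\mu=-\ln m+o(1)$. The inequality $m<e^{-d}$ is equivalent to $e^d+e^{-d}-1<e^\alpha$. By \eqref{eq:abd}, it holds with a margin that is uniform over $d\in[\beta,\beta+\delta]$. Thus $\mu$ is bounded and exceeds $d$ for large $T$. On $(b,M)$, Jensen's inequality and \eqref{eq:residual} give $j(y)-y\in[0,\delta]$, while \eqref{eq:jumps} gives, for large $T$,
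\[
g(y)\le\frac{M-y}{m(M-b)}<M-y .
\]

(a) Without congestion, $y=|l_i|$ moves to $y+g(y)$ or to $j(y)-y$. Define
\begin{gather*}
Z_0=[0,\delta],\qquad Z_1=[d-\delta,d+\delta],\qquad Z_2=[T-d-\delta,T-d+\delta],\\
Z_3=[T-\delta,T+\delta],\qquad Z_4=[J-\delta,M).
\end{gather*}
For large $T$, the sets $Z_0,Z_1,Z_2$ lie in $[0,w]$, and $Z_3$ and $[J-\delta,b]$ lie in $(w,b]$. The possible moves are therefore as follows.
\begin{center}
\begin{tabular}{lll}
\hline
location of $y$ & favoured action & unfavoured action\\
\hline
$Z_0$ & $y+T\in Z_3$ & $T-y\in Z_3$\\
$Z_1$ & $y+T\in Z_4$ & $T-y\in Z_2$\\
$Z_2$ & $y+T\in Z_4$, as $d>\beta$ & $T-y\in Z_1$\\
$Z_3$ & $y+\mu\in Z_4$, as $\mu>d$ & $J-y\in Z_1$\\
$[J-\delta,b]$ & $y+\mu\in Z_4$ & $J-y\in Z_0$\\
$(b,M)$ & $y+g(y)\in Z_4$ & $j(y)-y\in Z_0$\\
\hline
\end{tabular}
\end{center}
Since $l_1=0$, the value $|l_i|$ never leaves $Z_0\cup\dots\cup Z_4\subset[0,M)$. Every action is thus informative.

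(b) With congestion, $a_1$ is favoured for player 2 and $|x_2|=T-c<w$. So players 1 and 2 both follow their signals. If they agree, then $|l_3|=2T>M+c$ and a permanent herd starts. They agree with probability at least $(1+e^{-T})^{-2}$, which tends to one.
\end{proof}

Without congestion, a herd could be reached only from the window $|l_i|\in[M-T,w]$. The belief jumps over this window on every path. The congestion cost puts the second player inside it.

Herding is not the same as copying, since a player whose action is informative may still copy almost always. The main result ranks both probabilities, and also the probability of a mistake.

\begin{prop}\label{prop:main}
Let $0<k_1\le k_2<1$. There is a constant $K$ and, for every sufficiently small $\eps>0$, a signal such that for all $k\in[k_1,k_2]$:
\\(a) $H_i(k)>H_i(0)$ for every $i\ge3$;
\\(b) $D_i(k)<D_i(0)$ for every $i\ge3$, so congestion raises $\Pr(a_i=a_{i-1})$;
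\\(c) $W_i(k)\ge2\eps^2$ and $W_i(0)\le K\eps^3$ for every $i\ge4$ and for $i=\infty$.
\end{prop}

The proof computes early histories directly. Later players are handled by Lemmas~\ref{lem:slow} and~\ref{lem:fast}, which follow it and use only the signal and the two tables. Below, $K$ denotes constants that depend only on $k_1,k_2$ and may change between lines. The symbols $O$, $o$ and $\sim$ refer to $\eps\to0$, uniformly in $k\in[k_1,k_2]$.

\begin{proof}
\emph{The signal.} Let $\bar c=c_{k_2}(1)$. Fix $B$ and $r$ with
\[
B>3e^{1+\bar c},\qquad 1<r<\min\{1+3/B,\ e^{c_{k_1}(2/3)}\}.
\]
Put $A=B(1+r)$ and $F=B+3$. Then $B>8$ and
\begin{equation}\label{eq:A}
2B<A<2B+3 .
\end{equation}
Let $\xi\in[0,1]$ satisfy $\Pr(\xi>1-z)=z^3/B$ for $z\in[0,1]$, with the remaining probability at $0$. Put $\zeta=-\ln\E e^{-\xi}$. Then $0<\zeta\le\E\xi=1/(4B)$, so $Be^\zeta<F$. Define
\[
w=-\ln(r\eps),\qquad b=-\ln(B\eps^2)-\zeta,\qquad M=b+1 .
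\]
The measure $\nu$ has mass $2\eps$ at $\ln2$ (weak), mass $B\eps$ at $w$ (medium), and mass $\sigma$ distributed as $b+\xi$ (strong). The corresponding negative realisations have $P_R$-probabilities $\eps$, $Br\eps^2$ and $\sigma B\eps^2$. Choose $\sigma=1-O(\eps)$ to make the total one.

Behaviour depends on which of four zones contains $y=|x_i|$.
\begin{center}
\begin{tabular}{clll}
\hline
zone & $y$ & $e^{-y}$ & action probabilities\\
\hline
0 & $[0,\ln2]$ & $[\frac12,1]$ & $v\sim\eps$,\quad $1-u\sim\eps$\\
1 & $(\ln2,w]$ & $[r\eps,\frac12)$ & $v\sim A\eps^2$,\quad $1-u\sim3\eps$\\
2 & $(w,b]$ & $[Be^\zeta\eps^2,r\eps)$ & $v\sim B\eps^2$,\quad $1-u\sim F\eps$\\
3 & $(b,M)$ & $(Be^{\zeta-1}\eps^2,Be^\zeta\eps^2)$ & $u=\sigma(M-y)^3/B$,\quad $v\le u/2$\\
\hline
\end{tabular}
\end{center}

\emph{Early histories.} By symmetry it suffices to consider histories $h$ that start with $R$. The \emph{weight} $P_R(h)+P_L(h)$ is the probability that $h$ or its mirror image occurs.

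Tables~\ref{tab:k} and~\ref{tab:0} give leading terms. Each row is computed from its parent. A favoured action multiplies the probability in the favoured state by $1-v$, and that in the other state by $1-u$. For an unfavoured action the factors are $v$ and $u$.

\begin{table}[tb]
\centering
\caption{Leading terms with congestion $k\in[k_1,k_2]$. The last two columns describe the next mover. Starred histories are continued in Lemma~\ref{lem:fast}.}
\label{tab:k}
\begin{tabular}{lllll}
\hline
$h$ & $P_R(h)$ & $P_L(h)$ & $e^{-|x|}$ & favoured action, zone\\
\hline
$R$ & $1$ & $\eps$ & $e^c\eps$ & $R$, 1\\
$RR$ & $1$ & $3\eps^2$ & & permanent herd\\
$RL$ & $A\eps^2$ & $\eps$ & $A\eps$ & $L$, 1\\
$RLR$ & $A\eps^2$ & $A\eps^3$ & $e^{c_k(2/3)}\eps$ & $R$, 1\\
$RLL$ & $3A\eps^3$ & $\eps$ & $3Ae^{c_k(2/3)}\eps^2$ & $L$, 2\\
$RLRR$ & $A\eps^2$ & $3A\eps^4$ & & permanent herd\\
$RLRL$ & $A^2\eps^4$ & $A\eps^3$ & $A\eps$ & $L$, 1\\
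$RLLL$ & $3AF\eps^4$ & $\eps$ & & permanent herd\\
$RLLR$ & $3A\eps^3$ & $B\eps^3$ & $B/(3A)$ & $R$, 1\\
$RLRLL^*$ & $3A^2\eps^5$ & $A\eps^3$ & &\\
$RLRLR^*$ & $A^2\eps^4$ & $A^2\eps^5$ & &\\
$RLLRL^*$ & $3A^2\eps^5$ & $B\eps^3$ & &\\
$RLLRR$ & $3A\eps^3$ & $3B\eps^4$ & $(B/A)e^{c_k(3/5)}\eps$ & $R$, 2\\
$RLLRRR^*$ & $3A\eps^3$ & $3BF\eps^5$ & &\\
$RLLRRL^*$ & $3AB\eps^5$ & $3B\eps^4$ & &\\
\hline
\end{tabular}
\end{table}

\begin{table}[tb]
\centering
\caption{Leading terms without congestion.}
\label{tab:0}
\begin{tabular}{lllll}
\hline
$h$ & $P_R(h)$ & $P_L(h)$ & $e^{-|x|}$ & favoured action, zone\\
\hline
$R$ & $1$ & $\eps$ & $\eps$ & $R$, 2\\
$RR$ & $1$ & $F\eps^2$ & $F\eps^2$ & $R$, 2\\
$RL$ & $B\eps^2$ & $\eps$ & $B\eps$ & $L$, 1\\
$RRR$ & $1$ & $F^2\eps^3$ & & permanent herd\\
$RRL$ & $B\eps^2$ & $F\eps^2$ & $B/F$ & $L$, 0\\
$RLR$ & $B\eps^2$ & $A\eps^3$ & $(A/B)\eps$ & $R$, 1\\
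$RLL$ & $3B\eps^3$ & $\eps$ & $3B\eps^2$ & $L$, 2\\
$RRLR$ & $B\eps^2$ & $F\eps^3$ & $(F/B)\eps$ & $R$, 1\\
$RRLL$ & $B\eps^3$ & $F\eps^2$ & $(B/F)\eps$ & $L$, 2\\
$RRLRL$ & $AB\eps^4$ & $F\eps^3$ & $(AB/F)\eps$ & $L$, 1\\
$RRLLL$ & $BF\eps^4$ & $F\eps^2$ & $B\eps^2$ & $L$, 3\\
$RRLRLR$ & $AB\eps^4$ & $AF\eps^5$ & &\\
\hline
\end{tabular}
\end{table}

The zones in Table~\ref{tab:k} follow from $e^c>e^{c_k(2/3)}>r$, $A>r$, $3A>Be^\zeta$ and $e^{c_k(3/5)}<\frac32<A/B$. The herds after $RR$ and $RLRR$ are permanent because $3<Be^{\zeta-1-\bar c}$. The zones in Table~\ref{tab:0} follow from $1<r<F/B<2$, $A>2B$ and $Be^\zeta<F<3B$. All these inequalities are strict, so the zones are as stated once $\eps$ is small.

(a) Table~\ref{tab:0} gives $H_3(0)=0$, while $H_3(k)>0$. Let $\pi=u(0)=P_R(a_1=R)$, which is the same in both games. Without congestion, player 4 herds only after $RRR$ or its mirror image. With congestion, player 4 herds after $RR$ or its mirror image. Thus
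\begin{align*}
H_4(0)&=\pi(1-v(b))^2+O(\eps^3)=\pi-2B\eps^2+o(\eps^2),\\
H_4(k)&\ge\pi(1-v(w))+3\eps^2+o(\eps^2)=\pi-(A-3)\eps^2+o(\eps^2),
\end{align*}
and \eqref{eq:A} gives $H_4(k)>H_4(0)$.

With congestion, a player $i\ge5$ can fail to herd only after a history that starts with $RLRL$, $RLLR$ or a mirror image. So $1-H_i(k)\le K\eps^3$. Without congestion, $1-H_i(0)\ge\eps^2/K$, by the row $RRLL$ for $i=5$ and by Lemma~\ref{lem:slow} for $i\ge6$. The constants do not depend on $i$, which proves (a).

(b) With congestion, every history of length at least six that starts with $R$ extends a permanent herd or a starred history of Table~\ref{tab:k}. By Lemma~\ref{lem:fast}, switches made after a starred history contribute at most $K\eps^{9/2}i^{-3/2}$ to $D_i(k)$. Adding the weights of the switches listed in that table gives the second column below. The third column is the weight of a single history without congestion, and so is a lower bound on $D_i(0)$.
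\begin{center}
\begin{tabular}{llll}
\hline
$i$ & $D_i(k)$ & lower bound on $D_i(0)$ & source\\
\hline
3 & $\sim A\eps^2$ & $\sim(2B+3)\eps^2$ & $RRL$\\
4 & $O(\eps^3)$ & $\sim B\eps^2$ & $RRLR$\\
5 & $\sim B\eps^3$ & $\sim(B+3)\eps^3$ & $RRLRL$\\
6 & $\sim3B\eps^4$ & $\sim AB\eps^4$ & $RRLRLR$\\
$\ge7$ & $\le K\eps^{9/2}i^{-3/2}$ & $\ge\eps^4i^{-3/2}/K$ & Lemma~\ref{lem:slow}\\
\hline
\end{tabular}
\end{center}
By \eqref{eq:A}, a single small enough $\eps$ gives $D_i(k)<D_i(0)$ for all $i\ge3$.

(c) With congestion, $RR$ starts a permanent herd, so $W_i(k)\ge P_L(RR)\sim3\eps^2$ for all $i\ge2$. Without congestion, each player minimises the error probability after every history and has the option of copying. Hence $W_i(0)$ is nonincreasing in $i$, and
\[
W_4(0)\le P_L(RRR)+P_L(RRLR)+P_R(RRLL)+P_R(RLL)+P_L(RLR)=O(\eps^3).\qedhere
\]
\end{proof}

\begin{example}
For $k\in[\frac1{10},\frac13]$, one may take $B=17$ and $r=1.05$. To leading order, every player after the third errs with probability at least $3\eps^2$ with congestion, and at most $523\eps^3$ without it.
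\end{example}

The intuition is that almost every player holds a strong and correct signal. Without congestion, two agreeing actions leave the belief just short of a herd. The third player then checks the consensus, so a wrong herd typically requires three poorly informed players. With congestion, the second player also dissents on a medium signal. Agreement becomes convincing enough to start a herd at once, and two poorly informed players suffice.

The next two lemmas concern late players under the signal just constructed, for small $\eps$. The first shows that, without congestion, the thin tail of the strong signal keeps one run informative forever. Here $L^n$ denotes $n$ consecutive actions $L$.

\begin{lemma}\label{lem:slow}
Let $k=0$ and $i\ge6$. The history $RRL^{i-3}$ has weight at least $\eps^2/K$, and $a_i$ is informative after it. The history $RRL^{i-3}R$ has weight at least $\eps^4i^{-3/2}/K$.
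\end{lemma}

\begin{proof}
Along this run put $z_i=M-|l_i|$ and $u_i=u(|l_i|)$. By Table~\ref{tab:0}, $z_6\to1-\zeta$, so $z_6\in(\frac34,1)$. If $0<z_i<1$, then $u_i=\sigma z_i^3/B\le z_i^3/8$, and \eqref{eq:jumps} gives
\[
u_i/2\le z_i-z_{i+1}\le2u_i\le z_i^3/4 .
\]
So $z_i$ stays in $(0,1)$ and every action along the run is informative. Since $(1-t/4)^{-2}\le1+t$ on $[0,1]$, also $z_{i+1}^{-2}\le z_i^{-2}+1$. Therefore $z_i\ge i^{-1/2}$ and $u_i\ge\sigma i^{-3/2}/B$.

Summing the left inequality gives $\sum_{i\ge6}u_i\le2$. In either state, the run thus continues forever with probability at least $\prod_{i\ge6}(1-u_i)\ge e^{-4}$. Consequently $P_L(RRL^{i-3})\ge e^{-4}P_L(RRLLL)$ and $P_R(RRL^{i-3}R)\ge e^{-4}P_R(RRLLL)\,u_i$. Table~\ref{tab:0} completes the proof.
\end{proof}

With congestion, the bound must cover all continuations. These include herds that end because the cutoff keeps rising during a run.

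\begin{lemma}\label{lem:fast}
Let $k\in[k_1,k_2]$, and let $h_0$ be a starred history in Table~\ref{tab:k}, of length $t_0$. For $i>t_0$, the length-$i$ extensions of $h_0$ in which player $i$ switches have total weight at most $K\eps^{9/2}i^{-3/2}$.
\end{lemma}

\begin{proof}
Write $P_+(h)$ for the probability of $h$ in the state matching its last action, and $P_-(h)$ for its probability in the other state. Let $G(h)=\sqrt{P_+(h)P_-(h)}$, the contribution of $h$ to the Hellinger affinity. By \eqref{eq:last}, $P_-(h)\le KG(h)$ and the weight of $h$ is at most $KP_+(h)$. By Table~\ref{tab:k}, $P_-(h_0)\le K\eps^5$ and $G(h_0)\le K\eps^4$.

For $t<i$ define $\kappa(t,i)=(i-t)^{-3/2}+t/i^2$. Then
\begin{equation}\label{eq:conv}
\kappa(t_0,i)\le Ki^{-3/2},\qquad\sum_{t=1}^{i-1}t^{-3/2}\kappa(t,i)\le Ki^{-3/2}.
\end{equation}
The first bound uses $t_0\le6$. The second uses $\max\{t,i-t\}\ge i/2$ and $\sum_{t<i}t^{-1/2}\le2\sqrt i$.

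Suppose $h$ has length $t$, and $h'$ extends it by repeating its last action until player $i$ switches. Lemma~\ref{lem:run} in the appendix gives
\[
P_+(h')\le K\kappa(t,i)P_-(h),\qquad P_-(h')\le K\eps\,\kappa(t,i)P_+(h).
\]
Hence $G(h')\le K\eps^{1/2}\kappa(t,i)G(h)$.

Let $\mathcal S_i$ be the set of extensions in the statement, and let $\mathcal S_{t_0}=\{h_0\}$. Put $S_i=\sum_{h\in\mathcal S_i}G(h)$. Each $h'\in\mathcal S_i$ arises as above from a history $h\in\mathcal S_t$ with $t_0\le t<i$, and $h$ and $i$ determine $h'$. Therefore
\[
S_i\le K\eps^{1/2}\Big(\eps^4\kappa(t_0,i)+\sum_{t_0<t<i}S_t\,\kappa(t,i)\Big).
\]
If $S_t\le C\eps^{9/2}t^{-3/2}$ for $t_0<t<i$, then \eqref{eq:conv} gives $S_i\le K_0(1+C\eps^{1/2})\eps^{9/2}i^{-3/2}$, with $K_0$ independent of $C$ and $i$. Take $C=2K_0$ and $\eps\le C^{-2}$. By induction, $S_i\le C\eps^{9/2}i^{-3/2}$ for all $i>t_0$.

Finally, the weight of $\mathcal S_i$ is at most
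\[
K\sum_{t_0\le t<i}\kappa(t,i)\sum_{h\in\mathcal S_t}P_-(h)
\le K\Big(\eps^5\kappa(t_0,i)+\sum_{t_0<t<i}S_t\,\kappa(t,i)\Big)\le K\eps^{9/2}i^{-3/2}.\qedhere
\]
\end{proof}

In Proposition~\ref{prop:main}, congestion costs society one of three nearly equally informative actions. The last result shows that no signal does worse on the logarithmic scale.

\begin{prop}\label{prop:bound}
For every signal and every $k\in(0,1)$,
\[
W_\infty(k)\le\big(3W_\infty(0)\big)^{2/3}.
\]
For no $k\in(0,1)$ are there constants $C$ and $\gamma>\frac23$ such that $W_\infty(k)\le CW_\infty(0)^\gamma$ for all signals.
\end{prop}

\begin{proof}
The second claim follows from Proposition~\ref{prop:main}(c) as $\eps\to0$.

For the first, let $p=v(0)=1/(1+e^\lambda)$ and $q=1/(1+e^M)$. Lemma~\ref{lem:limit} gives $W_\infty(k)\le q$. Without congestion, $y=|l_i|$ moves only if $y\le M$, and then to $y+g(y)\le M+\lambda$ or to $j(y)-y\le M$. So Lemma~\ref{lem:limit} also gives
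\begin{equation}\label{eq:W0}
W_\infty(0)\ge\frac1{1+e^{M+\lambda}}\ge pq .
\end{equation}

\emph{Case 1: $p\ge\sqrt q/3$.} Then $3W_\infty(0)\ge q^{3/2}$, which suffices.

\emph{Case 2: $p<\sqrt q/3$ and $\lambda+g(\lambda)\le M$.} Consider the histories $R^t$ without congestion. The public ratio equals $\lambda$ after the first action. It then rises in steps of at most $g(\lambda)\le M-\lambda$ and stops once it exceeds $M$. So it never exceeds $2M-\lambda$.

The difference $P_R(R^t)-P_L(R^t)$ equals $1-2p$ at $t=1$. It is nondecreasing in $t$, because $P_R(R^tL)\le P_L(R^tL)$ by \eqref{eq:last} with $c=0$. Hence $P_R(R^t)\ge1-2p$, and
\[
W_\infty(0)\ge\lim_tP_L(R^t)\ge(1-2p)e^{\lambda-2M}\ge(1-2p)(1-p)\frac{q^2}{p}\ge3(1-3p)q^{3/2}.
\]
Since $3p<1/\sqrt2$, again $3W_\infty(0)\ge q^{3/2}$.

\emph{Case 3: $\lambda+g(\lambda)>M$.} It is enough to show $W_\infty(k)\le3W_\infty(0)$, because $\min\{1,t\}\le t^{2/3}$. If $c>\lambda$, then Lemma~\ref{lem:limit} and \eqref{eq:W0} give $W_\infty(k)\le W_\infty(0)$. Assume therefore that $c\le\lambda$.

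Without congestion, $a_1=a_2$ starts a permanent herd, so $W_\infty(0)\ge p(1-u(\lambda))$. With congestion, split the expectation in Lemma~\ref{lem:limit} according to whether $a_1=a_2$. The integrand is the smaller of the two limit posterior probabilities. The event $a_1=a_2$ thus contributes at most
\[
\Pr(a_1=a_2\ne\theta)=p(1-u(\lambda-c))\le p(1-u(\lambda))\le W_\infty(0).
\]
The event $a_1\ne a_2$ requires $s_1$ and $s_2$ to have opposite signs, which has probability at most $2p$. It contributes at most $2pq\le2W_\infty(0)$, by \eqref{eq:W0}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The range $i\ge3$ in Proposition~\ref{prop:main}(a) and (b) cannot be enlarged. Player 1 has no predecessor. Player 2 has the same belief in both games, so congestion can only shrink the set of signals on which that player copies.

More herding does not by itself mean worse learning. Under the signal of Proposition~\ref{prop:never}, $|l_\infty|=M$ without congestion. Lemma~\ref{lem:limit} then gives $W_\infty(k)<W_\infty(0)$, although congestion raises the herding probability of each player $i\ge3$ from zero to nearly one. Congestion can harm long-run learning only if beliefs without it sometimes overshoot $M$ by more than $c$.

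For a given $k$ and any finite number $N$ of players, finitely many signal realisations suffice. Only finitely many values of $|x_i|$ occur up to player $N$ in the two games. Cut the atomless part of $\nu$ at these values and pool each piece into one realisation. The pooled log likelihood ratio lies inside its piece, so $u$ and $v$ are unchanged at the cuts. The joint law of $(\theta,a^N)$ is then unchanged in both games, and Propositions~\ref{prop:never} and~\ref{prop:main} hold for that $k$ and all $i\le N$.

Two questions are not settled here. One is whether a single finite signal can deliver the comparisons of herding and copying for all players. The other is whether the exponent $2/3$ remains valid for asymmetric signals or a non-uniform prior.

\appendix
\section{Switching after a run}

This appendix bounds the probability that a run ends at a given date, uniformly over what preceded the run. The signal is that of Proposition~\ref{prop:main}, $\eps$ is small, $k\in[k_1,k_2]$, and $\kappa(t,i)=(i-t)^{-3/2}+t/i^2$.

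\begin{lemma}\label{lem:run}
Let $1\le t<i$, and fix a history $a^{i-1}$ with $a_t=\dots=a_{i-1}=R$. Let $U$ and $V$ be the conditional probabilities of $a_i=L$ in states $L$ and $R$ respectively. Then $U\le K\kappa(t,i)$ and $V\le K\eps U$. The same holds with $L$ and $R$ interchanged.
\end{lemma}

\begin{proof}
Let $n$ range over $t+1,\ldots,i$. By \eqref{eq:last}, $l_n\ge-c$, so $x_n\ge-2c>-w$. If $x_i\ge0$, then $V\le e^{-\lambda}U$ by \eqref{eq:jumps}, and $e^{-\lambda}\sim\eps$. If $x_i<0$, then $V\le1-u(w)=O(\eps)$ and $U\ge\frac12$. This proves $V\le K\eps U$.

The bound on $U$ is trivial for $i\le t+3$, so let $i\ge t+4$. Put $z_n=M-x_n$, $Z=1+2\bar c$ and $z^+=\max\{z,0\}$.

Along the run, $l_n$ is nondecreasing. Whenever $x_n\le b$, it rises by at least $g(b)=-\ln\eps+O(1)$. This includes $x_n<0$, where the rise is at least $\lambda\ge g(b)$. Since $b=-2\ln\eps+O(1)$, we have $3g(b)>b$. Either $x_n>b$ for some $n\le t+3$, or three such rises occur. In both cases $l_{t+4}>b-c$. Therefore
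\[
z_n\le Z\qquad(n\ge t+4).
\]

If $0<z_n<1$, then $l_n$ rises by at least $u(x_n)/2\ge z_n^3/(4B)$. If $1\le z_n\le Z$, it rises by at least $g(b)\ge1$. Set $\chi=1/(12BZ^3)$ and $\varphi(z)=z-\chi(z^+)^3$, which is nondecreasing on $(-\infty,2Z]$.

The history contains at most $t$ actions $L$, so $0\le f_{n+1}-f_n\le2t/n^2$. The function $c_k$ is Lipschitz, uniformly in $k\le k_2$. Thus for some constant $K_1$,
\begin{equation}\label{eq:rec}
z_{n+1}\le\varphi(z_n)+K_1t/n^2\qquad(t+4\le n<i).
\end{equation}

Let $\omega_n=(n-t)^{-1/2}+(t/n^2)^{1/3}$. Then $t/n^2\le\omega_n^3$, $1/n\le\omega_n^2$ and $\omega_n\le2\omega_{n+1}$. By convexity in $n$,
\[
\omega_n-\omega_{n+1}\le\tfrac12(n-t)^{-3/2}+\tfrac{2}{3n}(t/n^2)^{1/3}\le2\omega_n^3 .
\]
Choose $C\ge2Z$ with $\chi C^3\ge2C+K_1$. The claim is that $z_n\le C\omega_n$ for $t+4\le n\le i$. It holds at $n=t+4$, where $\omega_n\ge\frac12$. Assume it holds at $n<i$. If $C\omega_{n+1}\ge Z$, it holds at $n+1$. Otherwise $C\omega_n<2Z$, and \eqref{eq:rec} gives
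\[
z_{n+1}\le\varphi(C\omega_n)+K_1\omega_n^3\le C\omega_n-2C\omega_n^3\le C\omega_{n+1}.
\]
This proves the claim.

Finally, $U\le(z_i^+)^3$. This is trivial for $z_i\ge1$, and follows from the law of $\xi$ for $z_i<1$. Hence $U\le C^3\omega_i^3\le4C^3\kappa(t,i)$.
\end{proof}

\end{document}
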